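# One Minimum Cut Locates the Treespace Fréchet Mean: Global Optimality Conditions and Fast Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skwerer, Provan and Marron gave optimality conditions and an algorithm for minimizing the Fréchet function over one orthant of phylogenetic treespace. They left open how to find an orthant that contains the Fréchet mean. We show that a single minimum cut finds one exactly. The cut depends only on the total length of each split in the sample, and it turns their relative optimality conditions into global ones. For $n$ trees on $r+1$ leaves, we also solve the single-orthant problem to accuracy $\varepsilon$ in time $(nr)^{1+o(1)}$, and the global problem in time $(nr\min\{n,r\})^{1+o(1)}$, up to factors polynomial in $\log(1/\varepsilon)$ and the bit length of an edge weight. Both algorithms are deterministic and need no assumption that the mean is resolved.

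## 1. Introduction

The treespace of Billera, Holmes and Vogtmann [5] is a union of Euclidean orthants, one for each tree topology. The Fréchet mean of a sample of trees is the point minimizing the sum of squared geodesic distances to the sample. Two things make it hard to compute. The objective is not differentiable at unresolved trees, and an unresolved tree can lie in as many as $(2r-3)!!$ maximal orthants.

Skwerer, Provan and Marron [18] addressed the first difficulty. They decomposed the directional derivative into a tangential and a normal part. From this they derived optimality conditions and a Newton-type algorithm relative to one closed orthant, without a bound on its running time. They closed by asking for a quick test of optimality over all orthants at a point, and how the search for an orthant containing the mean compares with the maximum clique problem.

This paper has three main results.

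1. An orthant containing the mean is determined by one minimum cut, and so is found exactly in strongly polynomial time (Thm. 4.1). Optimality relative to this orthant is global optimality (Cor. 4.2).
2. The orthant problem of [18] can be solved to high accuracy in time almost linear in the size of the input (Thm. 4.3).
3. The global mean, and the steepest normal slope at any tree, can be computed with an additional factor of about $\min\{n,r\}$ (Thm. 4.4 and Cor. 4.5).

Sec. 2 gives background and Sec. 3 discusses earlier work. The theorems are stated in Sec. 4, the algorithms are described in Sec. 5, and the proofs are in Sec. 6. Sec. 7 lists what remains open.

## 2. Background

### 2.1. Phylogenetic trees and treespace

The leaves are labeled $0,1,\dots,r$. We identify a *split* with its side not containing $0$, a nonempty set $e\subseteq\{1,\dots,r\}$. Two splits *cross* if they intersect and neither contains the other. A set of splits is *compatible* if no two of them cross. A compatible set has fewer than $2r$ members.

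A *tree* $X$ is a nonnegative vector of split lengths $X_e$ whose support $E_X$ is compatible. For compatible $E$, the closed orthant $\mathcal O(E)$ consists of the trees with $E_X\subseteq E$. Treespace $\mathcal T_r$ is the union of these orthants, with the induced path metric $d$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product in split coordinates.

### 2.2. Geodesics

For a set $A$ of splits, let $\|A\|_X=(\sum_{e\in A}X_e^2)^{1/2}$.

**Theorem 2.1** (Owen and Provan [17]). *Let $A$ be the set of splits of $X$ that cross a split of $T$, and $B$ the set of splits of $T$ that cross a split of $X$. There are partitions $A_1,\dots,A_k$ of $A$ and $B_1,\dots,B_k$ of $B$ into nonempty sets such that no split of $A_i$ crosses a split of $B_j$ for $i>j$, the ratios $\rho_l=\|A_l\|_X/\|B_l\|_T$ are nondecreasing, and*
$$d(X,T)^2=\|X-T\|^2+2\sum_{l=1}^k\|A_l\|_X\|B_l\|_T .$$

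### 2.3. Fréchet means

The Fréchet function of $T^1,\dots,T^n$ is $F(X)=\sum_i d(X,T^i)^2$. Its unique minimizer $\bar T$ is the *Fréchet mean* [20]. Write
$$F'(X;P)=\lim_{\alpha\downarrow0}\frac{F(X+\alpha P)-F(X)}{\alpha}.$$
By the decomposition theorem of [18, Sec. 4], a tree $X\in\mathcal O(E)$ minimizes $F$ on $\mathcal O(E)$ if and only if
$$\frac{\partial F}{\partial X_e}(X)=0\ \text{ for } e\in E_X,\qquad F'(X;P)\ge0\ \text{ for } P\in\mathcal O(E\setminus E_X).\tag{1}$$

### 2.4. Network flows

**Theorem 2.2** ([6, Thm. 1.1] and [14, Thm. 1]). *In a directed graph with $m$ arcs and integer data of absolute value at most $C$, each of the following can be computed exactly and deterministically in time $m^{1+o(1)}(\log 2C)^{O(1)}$: a maximum flow, a minimum-cost flow, and single-source shortest paths when there is no negative cycle.*

The flow algorithm of [6] derandomizes that of Chen et al. [7].

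## 3. Problem discussion

The search for the mean has a global part, choosing an orthant, and a local part, choosing edge lengths.

Inductive means and split proximal point methods [3, 15, 20] treat both parts together, but converge sublinearly. Barden and Le [4] characterized the mean in any stratum, by a condition that ranges over the normal directions in all adjacent orthants. Goodwin, Lewis, López-Acedo and Nicolae [11] apply cutting planes one cell at a time. This converges linearly within a cell, but gives no polynomial bound on the number of cells. The same authors study the recognition of weighted means in [12]. With the geodesic algorithm of [17], the bound for a single evaluation of $F$ is $O(nr^4)$, which already exceeds the total running times below at polynomial precision.

The closest work to Thm. 4.1 is that of Anaya et al. [2]. They give necessary conditions and sufficient conditions for splits to occur in the mean, and record its polynomial-time computation as open. One of their necessary conditions compares the squared total lengths of a compatible set of splits with those of the splits crossing it. Our function $g$ makes the same comparison. Lammers, Nye and Huckemann [13] sharpened a sufficient condition of [2]. What we add is that *maximizing* $g$ always yields an orthant containing the mean.

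Several tools are borrowed.

- Minimum cuts with squared edge lengths were used for two trees in [17].
- The least maximizer of $g$ is a weighted critical independent set, familiar from vertex packing [16, 22].
- Our sparse networks use graph compression in the manner of [10], and heavy paths [19].
- The solver of Sec. 5.3 draws on box-constrained Newton methods [9], iterative refinement [1] and lattice comparison of minimizers [21]. General sums of two-variable convex functions are treated in [23]. The solver is only a tool here, and we prove it so that the running times rest on Thm. 2.2.

## 4. Localization and global optimality theorems

All proofs are in Sec. 6.

### 4.1. Localization theorem

Let $S=\bigcup_iE_{T^i}$, and let $s_e=\sum_iT^i_e$ be the total length of split $e$. For $A\subseteq S$, let $N(A)$ be the set of splits in $S$ that cross some member of $A$. Define
$$w(A)=\sum_{e\in A}s_e^2,\qquad g(A)=w(A)-w(N(A)).$$
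The coverage function $w(N(\cdot))$ is submodular, so the maximizers of $g$ are closed under intersection. Let $E^*$ be the least maximizer over *all* subsets of $S$.

**Theorem 4.1** (Localization). *The set $E^*$ is compatible. For any tree $X$, let $X'$ be obtained by contracting all splits of $X$ outside $E^*$. Then*
$$F(X)\ \ge\ F(X')+n\|X-X'\|^2.\tag{2}$$
*In particular $\bar T\in\mathcal O(E^*)$. The set $E^*$ is computed by one minimum cut, in strongly polynomial time.*

For an illustration take [2, Example 1]. Three trees have lengths $(t,1)$, $(3,1)$ and $(1,1)$ on splits $(e_1,e_2)$, and a fourth has lengths $(10,10)$ on $(e_3,e_4)$. The crossing pairs are $e_1e_3$, $e_1e_4$ and $e_2e_4$. Here
$$g(\{e_1,e_2\})=(t+4)^2-191=-g(\{e_3,e_4\}),$$
and $E^*$ changes from $\{e_3,e_4\}$ to $\{e_1,e_2\}$ at $t=\sqrt{191}-4$. This is the value at which the mean enters the interior of $\mathcal O(\{e_1,e_2\})$. For slightly smaller $t$ the mean is the origin, so $E^*$ can be larger than $E_{\bar T}$.

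### 4.2. Global optimality conditions

**Corollary 4.2.** *A tree $X$ is the Fréchet mean if and only if $E_X\subseteq E^*$ and (1) holds with $E=E^*$.*

Thus one orthant suffices to test optimality, and it is the same orthant for every $X$.

### 4.3. Orthant optimization and global optimization

For running times, trees and compatible sets are given as labeled trees of size $O(r)$. The data lengths are integers in $[0,U]$, where $U\ge1$ is an integer. Let $0<\varepsilon<1$ and $L=\log(2nrU/\varepsilon)$. All algorithms are deterministic.

**Theorem 4.3.** *Given a compatible set $E$, a tree $X\in\mathcal O(E)$ with*
$$F(X)\le\min_{\mathcal O(E)}F+\varepsilon^2$$
*can be computed in time $(nr)^{1+o(1)}L^{O(1)}$. It lies within distance $\varepsilon$ of the minimizer of $F$ on $\mathcal O(E)$.*

The input has order $nr$ edge lengths, so the exponent of $nr$ is best possible.

**Theorem 4.4.** *The set $E^*$ can be computed exactly in time $(nr\min\{n,r\})^{1+o(1)}(\log 2U)^{O(1)}$. In further time $(nr)^{1+o(1)}L^{O(1)}$ one obtains a tree $X$ with $d(X,\bar T)\le\varepsilon$.*

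### 4.4. Verifying optimality

Call a tree $P$ *normal at $X$* if $E_P\cap E_X=\emptyset$ and $X+P$ is a tree. Let $\hat T^i$ be obtained from $T^i$ by contracting every split that belongs to $E_X$ or crosses a member of $E_X$.

**Corollary 4.5.** *Let $Y$ be the Fréchet mean of $\hat T^1,\dots,\hat T^n$. Then*
$$\min\{F'(X;P): P\text{ normal at }X,\ \|P\|\le1\}=-2n\|Y\|.$$
*This value can be computed to within $\varepsilon$ in the time of Thm. 4.4. If $P$ is restricted to $\mathcal O(E\setminus E_X)$ for a compatible $E\supseteq E_X$, the minimum can be computed to within $\varepsilon$ in the time of Thm. 4.3.*

The nested conditions of [18] test the sign of the restricted minimum.

## 5. Methods for finding the orthant and the edge lengths

### 5.1. Crossing networks and the cut

A *crossing network* for two sets of splits $(S_1,S_2)$ is a directed graph with distinct terminals $e^-$ for $e\in S_1$ and $f^+$ for $f\in S_2$, and possibly other nodes. No arc enters any $e^-$ or leaves any $f^+$. There is a path from $e^-$ to $f^+$ exactly when $e$ crosses $f$. One arc per crossing pair gives such a network, and Sec. 6.2 gives much smaller ones.

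**Algorithm 1** (orthant containing the mean).

1. Build a crossing network for $(S,S)$ and give its arcs capacity $1+w(S)$.
2. For each $e\in S$, add arcs of capacity $s_e^2$ from a source to $e^-$ and from $e^+$ to a sink.
3. Compute a maximum flow. Return the splits $e$ for which $e^-$ is reachable from the source in the residual graph.

### 5.2. A network program for the edge lengths

Fix a compatible set $E$ and let $R=\lceil4nrU^2/\varepsilon^2\rceil$. Take disjoint crossing networks for $(E,E_{T^i})$, $i=1,\dots,n$, with terminals $e_i^-$ and $f_i^+$. Let $D$ be the set of all their arcs. Let $V$ consist of all their nodes and one further node $e$ for each $e\in E$. We minimize
$$\Psi(x)=R\sum_{e\in E}\big(nU^2x_e^2-2Us_ex_e\big)+\sum_{i=1}^n\Big(\sum_{e\in E}\frac{U^2x_e^2}{x_{e_i^-}}+\sum_{f\in E_{T^i}}R^2(T^i_f)^2x_{f_i^+}\Big)\tag{3}$$
over
$$\Omega=\{x\in(0,1]^V: x_u\le x_v\text{ for }(u,v)\in D\},$$
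and return the tree with lengths $X_e=Ux_e$.

Add a node $o\notin V$ with $x_o=1$. Then (3) has the form
$$\Psi(x)=\sum_{(u,v)\in Q}\kappa_{uv}\frac{x_u^2}{x_v}+\sum_{v\in V}\ell_vx_v ,$$
where $Q\subseteq V\times(V\cup\{o\})$ has no loops, and $\kappa_{uv}\ge0$ and $\ell_v$ are integers. This function is convex. Put
$$m=|V|+|Q|+|D|,\qquad W=2+m+\sum\kappa_{uv}+\sum|\ell_v|.$$

### 5.3. Solving the program by minimum-cost flows

For $\mu>0$ let $\Phi_\mu(x)=\Psi(x)+\mu\sum_{v\in V}1/x_v$. We treat each added term as $\kappa_{ov}x_o^2/x_v$ with $\kappa_{ov}=\mu$. Sums over $(u,v)$ in this subsection and in Lem. 6.5 include these terms.

The algorithm lowers $\mu$ in phases. A phase starting at $x^0$ stays in
$$\Omega_0=\{x\in\Omega:\ x^0_v/4\le x_v\le\min(1,2x^0_v)\text{ for all }v\in V\}.$$
Using $o$, write each order constraint and each of these lower and upper bounds as $x_u\le\gamma x_v$. At the current point $x$, such a constraint has relative slack $\sigma=\gamma x_v/x_u-1\ge0$.

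For a precision $h=2^{-p}$ define
$$\psi(t)=16\sum_{j=1}^p2^{-j}\big(|t|-2^{-j}\big)_+,\qquad \pi_v=x_v\,\partial_v\Phi_\mu(x),\qquad \omega_{uv}=\kappa_{uv}x_u^2/x_v.$$
The *step problem* is to minimize
$$M(\delta)=\sum_{v\in V}\pi_v\delta_v+\sum_{(u,v)}\omega_{uv}\,\psi(\delta_u-\delta_v)\tag{4}$$
subject to $\delta_o=0$ and $\delta_u-\delta_v\le\sigma/16$ for every constraint of $\Omega_0$.

In the *rounded* step problem, each $\pi_v$ is replaced by a multiple of $h$ within $2h$ of it, and each $\omega_{uv}$ and $\sigma/16$ is rounded down to a multiple of $h$.

**Algorithm 2** (edge lengths). Let $p=J=\lceil C\log W\rceil$ for a sufficiently large absolute constant $C$. Start with $x=\mathbf 1$ and $\mu=2W$. While $\mu>1/(4W^2)$, perform the following phase.

1. Set $\mu\leftarrow\mu/4$ and $x^0\leftarrow x$.
2. Repeat $J$ times: solve the rounded step problem, and replace each $x_v$ by $x_v(1+\delta_v)$ rounded up to a multiple of $h$.

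## 6. Analysis of the Fréchet function and the algorithms

Lem. 6.1 expresses the distance without reference to a support sequence. Lems. 6.2 and 6.3 construct the networks, and Lems. 6.4–6.6 analyze Algorithm 2. The results of Sec. 4 are proved at the end of the section. Thm. 4.1 needs only Lem. 6.1.

### 6.1. A variational formula for the distance

Call positive vectors $(c,b)$ *admissible* for $(X,T)$ if $c_e\le b_f$ whenever $e\in E_X$ crosses $f\in E_T$. Define
$$K(X,T)=\inf_{(c,b)\text{ admissible}}\ \sum_{e\in E_X}\frac{X_e^2}{c_e}+\sum_{f\in E_T}T_f^2\,b_f.\tag{5}$$
A split in no crossing pair may be omitted from (5), by letting $c_e\to\infty$ or $b_f\to0$. A split $e$ with $X_e=0$ may be added, by taking $c_e$ small.

**Lemma 6.1.** *We have $d(X,T)^2=\|X-T\|^2+K(X,T)$. On each closed orthant, $K(\cdot,T)$ is convex, nondecreasing and positively homogeneous.*

*Proof.* In the notation of Thm. 2.1, put $c=\rho_l$ on $A_l$ and $b=\rho_l$ on $B_l$. If $e\in A_i$ crosses $f\in B_j$ then $i\le j$, so this choice is admissible. Its value is $2\sum_l\|A_l\|_X\|B_l\|_T$. Hence $\|X-T\|^2+K\le d^2$.

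Conversely, given admissible $(c,b)$, define a path from $X$ to $T$ on $[0,1]$ as follows.

- Each $e\in E_X\setminus E_T$ shrinks linearly to zero during $[0,c_e/(1+c_e)]$.
- Each $f\in E_T\setminus E_X$ grows linearly from zero during $[b_f/(1+b_f),1]$.
- Each common split changes linearly during $[0,1]$.

Two crossing splits are never positive together, so the path lies in $\mathcal T_r$. Its squared length is at most the integral of its squared speed, which is
$$\|X-T\|^2+\sum_{e\in E_X\setminus E_T}X_e^2/c_e+\sum_{f\in E_T\setminus E_X}T_f^2b_f.$$
This gives the reverse inequality.

On $\mathcal O(E)$, index $c$ by all of $E$. The objective in (5) is jointly convex in $(X,c,b)$, nondecreasing in $X$, and homogeneous of degree one in $(X,c,b)$. The admissible set is a convex cone. The remaining claims follow. ∎

### 6.2. Small crossing networks

**Lemma 6.2.** *Two compatible sets have a crossing network of size $O(r\log 2r)$, constructible in time $r(\log 2r)^{O(1)}$.*

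*Proof.* Extend each set to a rooted binary tree on $\{1,\dots,r\}$, whose vertices are splits. A *segment* is a set of consecutive vertices on a path to the root.

In each tree, create a node for every segment whose length is a power of two, and join it to its two halves when its length exceeds one. Direct these arcs from half to whole in the first tree and from whole to half in the second. Attach the terminals of the original splits to their singleton segments. This takes $O(r\log 2r)$ arcs.

Every segment is a union of two segments that have nodes. Four further arcs therefore connect all splits of a given segment of the first tree to all splits of a given segment of the second, and connect no other pair. It remains to write the set of crossing pairs as a union of $O(r\log 2r)$ products of segments.

Partition the first tree into heavy paths by continuing from each vertex to a largest child. Consider one such path $e_1\subset\dots\subset e_k=Z$. Put $\tau(u)=\min\{j:u\in e_j\}$ for $u\in Z$, and $\tau(u)=k+1$ for all other leaves, including $0$. A split $f$ crosses $e_j$ exactly when
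$$\max\Big\{\min_{u\in f}\tau(u),\ \min_{u\notin f}\tau(u)\Big\}\le j<\max_{u\in f}\tau(u).\tag{6}$$
These $j$ form an interval, which depends only on the trace $f\cap Z$ and on whether $f\subseteq Z$. It is empty if the trace is empty.

The second tree has $2|Z|-1$ nonempty traces. The vertices with a given trace form a segment, and only the lowest of them can be contained in $Z$. So this heavy path needs at most $4|Z|$ products. Each leaf lies in $O(\log 2r)$ of the sets $Z$, which proves the size bound.

To find the products, sort $Z$ in the leaf order of the second tree. Lowest common ancestors of consecutive leaves give the tree of traces and the ends of the segments. Each trace is an interval in this order, so (6) is evaluated by range minimum and maximum queries. Finally, $f\subseteq Z$ exactly when $|f|=|f\cap Z|$. ∎

Common splits of two trees can be identified in the same time. A split of one tree occurs in the other exactly when its lowest common ancestor there has the same size, and these ancestors can be computed from the leaves upward.

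**Lemma 6.3.** *The pair $(S,S)$ has a crossing network of size $O(nr\min\{n,r\}\log^2(2nr))$. It is constructible in time within a polylogarithmic factor of this bound.*

*Proof.* If $n\le r$, apply Lem. 6.2 to all ordered pairs of data trees and identify equal terminals. No path passes through a terminal, so this creates no false connection.

Suppose $n>r$. List the fewer than $2nr$ splits as $0$–$1$ vectors and remove duplicates. It suffices to connect the crossing pairs with $|e|\le|f|$, since a reversed copy then connects the others. For such a pair and any *pivot* $u\in e$, the splits cross exactly when $f$ separates $u$ from some $v\in e$. For each power of two $k\le r$ we handle two cases, using separate auxiliary nodes.

*Case 1: $k\le|e|<2k\le|f|$.* Create a node $[u,v]$ for each pair of leaves. Give each $e$ any pivot $u$, and join $e^-$ to $[u,v]$ for all $v\in e$. In a binary extension of $T^i$, the splits of size at least $2k$ that separate $u$ from $v$ form at most two segments. Connect $[u,v]$ to them with at most four arcs, using the segment nodes of Lem. 6.2. This costs $O(nr^2)$ arcs for each $k$.

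*Case 2: $k\le|e|\le|f|<2k$.* These pairs of sizes form a union of products $I_1\times I_2$. In each product either $I_1=I_2$ is a singleton, or $I_1$ and $I_2$ are the lower and upper halves of a dyadic subinterval of $[k,2k)$. Each size occurs in $O(\log 2r)$ products.

Fix a product, and let $S_1,S_2\subseteq S$ be the splits with sizes in $I_1,I_2$. For each pivot $u$ that we use, create nodes $[u,v]$, with an arc to $f^+$ for every $f\in S_2$ separating $u$ from $v$. Let $a_u$ be the number of arcs this requires. Then
$$\sum_{u=1}^r a_u=\sum_{f\in S_2}2|f|(r-|f|)\le4kr|S_2|.$$
Every $e\in S_1$ has at least $k$ leaves. Weight $1/k$ on each leaf is therefore a fractional hitting set for $S_1$, of cost at most $4r|S_2|$. The greedy algorithm finds a hitting set whose cost is at most $1+\ln|S_1|$ times that of any fractional one [8].

Choose for each $e\in S_1$ a pivot $u$ from this hitting set, and join $e^-$ to $[u,v]$ for all $v\in e$. The product uses $O(r|S_1|+r|S_2|\log(2nr))$ arcs. The costs $a_u$ and the greedy choice take time $r(|S_1|+|S_2|)$ up to logarithmic factors. Summing over products proves the lemma. ∎

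### 6.3. Convergence of Algorithm 2

The function $\Phi_\mu$ is strictly convex on $\Omega$ and tends to infinity as any coordinate tends to zero. It therefore has a unique minimizer $x(\mu)$.

**Lemma 6.4.** *We have $x(2W)=\mathbf 1$, and $x(\mu)/2\le x(\mu/4)\le x(\mu)$ coordinatewise. If $x\in\Omega$ and $\Phi_\mu(x)\le\min\Phi_\mu+\mu/4$, then $\frac12x(\mu)\le x\le\frac32x(\mu)$.*

*Proof.* All partial derivatives of $\Phi_{2W}$ at $\mathbf 1$ are nonpositive, which gives the first claim.

Write $\Phi_\mu(x)=H(x)+\sum_v(\kappa_{vo}x_v^2+\mu/x_v)$, with absent coefficients equal to zero. The function $H$ is positively homogeneous and has nonpositive mixed second derivatives. Hence
$$H(y\vee z)+H(y\wedge z)\le H(y)+H(z)$$
for positive $y,z$, where $\vee$ and $\wedge$ are coordinatewise maximum and minimum.

Let $y=x(\mu)$ and $z=x(\mu/4)$. The points $y\vee z$ and $y\wedge z$ lie in $\Omega$, and
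$$\Phi_\mu(y\vee z)+\Phi_{\mu/4}(y\wedge z)-\Phi_\mu(y)-\Phi_{\mu/4}(z)\le\frac{3\mu}4\sum_{v:\,z_v>y_v}\Big(\frac1{z_v}-\frac1{y_v}\Big)\le0.$$
By uniqueness of the minimizers, $y\vee z=y$.

The points $y\wedge2z$ and $(y/2)\vee z$ also lie in $\Omega$. By homogeneity, $2H((y/2)\vee z)=H(y\vee2z)$. In the following expression the terms involving $\mu$ cancel:
$$\Phi_\mu(y\wedge2z)+2\Phi_{\mu/4}\big((y/2)\vee z\big)-\Phi_\mu(y)-2\Phi_{\mu/4}(z)\le\sum_{v:\,y_v>2z_v}\kappa_{vo}\Big(2z_v^2-\frac{y_v^2}2\Big)\le0.$$
So $y\wedge2z=y$, and the second claim follows.

Finally, $\Psi$ is convex and $\langle\nabla\Phi_\mu(y),x-y\rangle\ge0$. Keeping only the remainder in the first-order expansion of each $\mu/x_v$ gives
$$\Phi_\mu(x)-\Phi_\mu(y)\ge\mu\sum_v\frac{(x_v-y_v)^2}{x_vy_v^2}\ge\mu\sum_v\Big(\frac{x_v}{y_v}-1\Big)^2 .$$
This proves the last claim. ∎

Below, the exponents in $W^{O(1)}$ are absolute constants, independent of $p$ and $J$.

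**Lemma 6.5.** *Suppose that $\mu\le2W$, that $x(\mu)\in\Omega_0$, and that the coordinates of $x^0$ are multiples of $h$ and at least $W^{-O(1)}$. Then a step from $x\in\Omega_0$ stays in $\Omega_0$. If $G=\Phi_\mu(x)-\min\Phi_\mu$, the gap after the step is at most $\frac{255}{256}G+hW^{O(1)}$.*

*Proof.* Products and quotients of vectors are taken coordinatewise. Let $\Delta$ be the feasible set of (4).

*Feasibility.* The point $x(1+\delta)$ satisfies a constraint of relative slack $\sigma$ exactly when
$$\delta_u-\delta_v\le\sigma(1+\delta_v).\tag{7}$$
The lower and upper bounds of $\Omega_0$ have $\sigma\le7$, so $|\delta_v|\le7/16$ on $\Delta$. Thus every $\delta\in\Delta$ satisfies (7). Rounding up preserves the order constraints and the lower bounds. It preserves the upper bounds because they are multiples of $h$.

*The model.* For $|t|\le1$,
$$2t^2-8h^2\le\psi(t)\le32t^2.$$
For the upper bound, the numbers $2^{-j}<|t|$ sum to at most $2|t|$. The lower bound is trivial if $|t|<2h$. Otherwise it follows from the term with $|t|/4<2^{-j}\le|t|/2$.

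The identity
$$\frac{(1+\delta_u)^2}{1+\delta_v}=1+2\delta_u-\delta_v+\frac{(\delta_u-\delta_v)^2}{1+\delta_v}$$
gives
$$\Phi_\mu(x(1+\delta))-\Phi_\mu(x)=\langle\pi,\delta\rangle+\sum_{(u,v)}\omega_{uv}\frac{(\delta_u-\delta_v)^2}{1+\delta_v}.\tag{8}$$
On $\Delta$ the right side is at most $M(\delta)+8h^2\sum\omega_{uv}$.

*Progress.* Let $\delta^*=x(\mu)/x-1$ and $q=\sum\omega_{uv}(\delta^*_u-\delta^*_v)^2$. Both $x$ and $x(\mu)$ lie in $\Omega_0$, so $1+\delta^*_v\le8$. Then (7) shows that $\delta^*/256\in\Delta$, and (8) shows that $\langle\pi,\delta^*\rangle+q/8\le-G$. Hence
$$M(\delta^*/256)\le\frac{\langle\pi,\delta^*\rangle+q/8}{256}\le-\frac G{256}.$$

*Rounding.* The rounded feasible set $\tilde\Delta$ is contained in $\Delta$. Every $\delta\in\Delta$ is within $mh$ of $\tilde\Delta$ in the maximum norm. To see this, regard each constraint as an arc $u\to v$ whose length is its rounded bound, and put
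$$\delta'_u=\min_v\big(\delta_v+\operatorname{dist}(u,v)\big).$$
Then $\delta'$ satisfies the rounded difference constraints. Also $\delta-mh\le\delta'\le\delta$, since a simple path has at most $m$ arcs. Subtracting $\delta'_o$ from all coordinates gives the required point.

The quantities $\pi$ and $\omega$, and the gradient of $\Phi_\mu$ on $\Omega_0$, are bounded by $W^{O(1)}$, and $\psi$ is $16$-Lipschitz. So rounding the constraints, the coefficients and the new point costs at most $hW^{O(1)}$ in total. ∎

**Lemma 6.6.** *Algorithm 2 returns $x\in\Omega$ with $\Psi(x)\le\inf_\Omega\Psi+1$, in time $m^{1+o(1)}(\log W)^{O(1)}$.*

*Proof.* There are $O(\log W)$ phases, and $\mu>1/(16W^2)$ throughout. By Lem. 6.4, all coordinates of the minimizers $x(\mu)$ that occur are at least $W^{-O(1)}$.

We show by induction that each phase ends with gap at most $\mu/4$. The initial point is exactly optimal. At the start of a phase, the induction hypothesis and Lem. 6.4 give $x^0\ge x(4\mu)/2$ and $x^0/3\le x(\mu)\le2x^0$. So Lem. 6.5 applies. After $J$ steps the gap is at most
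$$\big((255/256)^J+256h\big)W^{O(1)},$$
which is below $\mu/4$ when $C$ is large enough.

At termination put $t=\sqrt\mu\le1/(2W)$. For any $z\in\Omega$, the point $z\vee t\mathbf 1$ lies in $\Omega$. Passing to it increases each $z_u^2/z_v$ by at most $t$, and changes each coordinate by at most $t$. Therefore $\min\Phi_\mu\le\Psi(z)+Wt$, and
$$\Psi(x)\le\Phi_\mu(x)\le\inf\Psi+Wt+\mu/4\le\inf\Psi+1.$$

It remains to solve a rounded step problem. Put $\pi_o=-\sum_{v\in V}\pi_v$, so that the normalization $\delta_o=0$ may be imposed afterwards by a translation. The objective is
$$\sum_v\pi_v\delta_v+\sum_{a=(u,v)}\alpha_a(\delta_u-\delta_v-\beta_a)_+ ,$$
with $O(mp)$ arcs $a$ and $\alpha_a,\beta_a\ge0$. The constraints are included as arcs with $\alpha_a=\infty$.

This is the linear programming dual of the minimum-cost flow problem with capacities $\alpha_a$, costs $\beta_a$ and net inflows $\pi_v$. That problem is feasible, since each node is joined to $o$ in both directions by arcs of infinite capacity. It has an acyclic optimal flow, so infinite capacities may be replaced by $\sum|\pi_v|$ when computing one.

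Given an optimal flow, compute shortest-path distances in its residual graph, with the original capacities, from a new source joined to all nodes at cost zero. Their negatives satisfy complementary slackness and so form an optimal $\delta$. After scaling by powers of $h$, all data are integers with $O(\log W)$ bits. Apply Thm. 2.2 to each of the $O(\log^2W)$ steps. ∎

### 6.4. Proofs of the main results

**Proof of Thm. 4.1.** *Compatibility.* Let $A=E^*\setminus N(E^*)$. No member of $E^*$ crosses a member of $A$, so $N(A)\subseteq N(E^*)\setminus E^*$. Therefore
$$g(A)\ge w\big(E^*\setminus N(E^*)\big)-w\big(N(E^*)\setminus E^*\big)=g(E^*).$$
By minimality $A=E^*$, so $E^*$ is compatible.

*A flow on the remaining splits.* For $B\subseteq S\setminus E^*$, the inequality $g(E^*\cup B)\le g(E^*)$ reads
$$w(B)\le w\big(N(B)\setminus N(E^*)\big).$$
By the weighted form of Hall's theorem, there are numbers $\varphi_{ef}\ge0$, indexed by crossing pairs with $e\in S\setminus E^*$ and $f\in S\setminus N(E^*)$, such that
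$$\sum_f\varphi_{ef}=s_e^2,\qquad\sum_e\varphi_{ef}\le s_f^2.\tag{9}$$

*Inequality (2).* Fix $i$ and let $(c,b)$ be admissible for $(X,T^i)$. The terms of (5) with $e\in E^*$, together with those with $f\in N(E^*)$, sum to at least $K(X',T^i)$. This is because no other split of $T^i$ crosses a split of $X'$. By (9), the remaining terms sum to at least
$$\sum_{e\in E_X,\ f\in E_{T^i}}\varphi_{ef}\left(\frac{(X_e/s_e)^2}{c_e}+\Big(\frac{T^i_f}{s_f}\Big)^2b_f\right)\ \ge\ 2\sum_{e,f}\varphi_{ef}\,\frac{X_e}{s_e}\,\frac{T^i_f}{s_f}.$$
Here we used $c_e\le b_f$ and the arithmetic–geometric mean inequality.

Take the infimum over $(c,b)$ and sum over $i$. Since $\sum_iT^i_f=s_f$, the first part of (9) gives
$$\sum_iK(X,T^i)\ge\sum_iK(X',T^i)+2\langle X-X',s\rangle.$$
The vectors $X'$ and $X-X'$ have disjoint supports, so
$$\sum_i\|X-T^i\|^2=\sum_i\|X'-T^i\|^2+n\|X-X'\|^2-2\langle X-X',s\rangle.$$
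Adding the two displays and using Lem. 6.1 proves (2). Taking $X=\bar T$ shows that $\bar T\in\mathcal O(E^*)$.

*The cut.* A minimum cut in Algorithm 1 contains no arc of the crossing network. If its source side contains $e^-$ exactly for $e\in A$, then it contains $f^+$ for all $f\in N(A)$. Its capacity is thus at least
$$w(S\setminus A)+w(N(A))=w(S)-g(A).$$
For every $A$ this value is attained by the source together with the nodes reachable from $\{e^-:e\in A\}$. Residual reachability gives the least source side of a minimum cut, so Algorithm 1 returns $E^*$. With one arc per crossing pair and a strongly polynomial maximum flow algorithm, the whole computation is strongly polynomial. ∎

**Proof of Cor. 4.2.** By Thm. 4.1, the mean is the unique minimizer of $F$ on $\mathcal O(E^*)$. Apply (1). ∎

**Proof of Thm. 4.3.** Build (3) using Lem. 6.2, so that $m=O(nr\log 2r)$ and $\log W=O(L)$.

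For $x\in\Omega$ put $X_e=Ux_e$. For each $i$, the values $c_e=Rx_{e_i^-}$ and $b_f=Rx_{f_i^+}$ are admissible for $(X,T^i)$. By Lem. 6.1,
$$F(X)\le F(0)+\Psi(x)/R.\tag{10}$$

Conversely, let $Y\in(0,U]^E$, and for each $i$ take admissible $(c,b)$ for $(Y,T^i)$. Put $x_e=Y_e/U$. For a node $v$ of the $i$th network, put
$$x_v=\min\big(\{1\}\cup\{b_f/R: f_i^+\text{ is reachable from }v\}\big).$$
Then $x\in\Omega$, $Rx_{f_i^+}\le b_f$, and $Rx_{e_i^-}\ge\min(R,c_e)$. Using $1/\min(R,c_e)\le1/c_e+1/R$ and taking infima gives
$$F(0)+\inf\Psi/R\le F(Y)+n\|Y\|^2/R\le F(Y)+\varepsilon^2/2.\tag{11}$$
By Lem. 6.1, truncating lengths at $U$ does not increase $F$. Since $F$ is continuous, its infimum over $(0,U]^E$ equals its minimum on $\mathcal O(E)$.

Now (10), (11) and Lem. 6.6 show that the output $X$ has error at most $\varepsilon^2/2+1/R\le\varepsilon^2$, and that it is obtained in the stated time. Finally, $F-n\|\cdot\|^2$ is convex on $\mathcal O(E)$ by Lem. 6.1. So the minimizer $X^*$ satisfies $n\|X-X^*\|^2\le F(X)-F(X^*)\le\varepsilon^2$. ∎

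**Proof of Thm. 4.4.** Run Algorithm 1 on the network of Lem. 6.3, using Thm. 2.2.

The set $E^*$ can be assembled into a tree within the same time bound. If $n>r$, insert its $0$–$1$ vectors in decreasing order of size, in time $O(r^2)$. If $n\le r$, locate each $e\in E^*$ in each data tree by its lowest common ancestor, and take the first split at or above that vertex which lies in $E^*\setminus\{e\}$. The smallest of these splits, if there is one, is the parent of $e$.

Now apply Thm. 4.3 with $E=E^*$. By Thm. 4.1, the minimizer on this orthant is $\bar T$. ∎

**Proof of Cor. 4.5.** Let $P$ be normal at $X$, and write $T=T^i$ and $\hat T=\hat T^i$. In (5) for the pair $(X+\alpha P,T)$, group the splits of $X$ with the splits of $T$ that cross them, and group the splits of $P$ with those of $\hat T$. This gives
$$K(X+\alpha P,T)\ge K(X,T)+\alpha K(P,\hat T).$$

For an upper bound, use on the first group the optimal values $\rho_l$ from the proof of Lem. 6.1. On the second use $\alpha(c,b)$, where $(c,b)$ is any admissible pair for $(P,\hat T)$. The only further constraints have the form $\alpha c_e\le\rho_l$, and they hold for small $\alpha$. So the right derivative of $K(X+\alpha P,T)$ at $\alpha=0$ is $K(P,\hat T)$.

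Also $\langle X,P\rangle=0$ and $\langle P,T\rangle=\langle P,\hat T\rangle$. By Lem. 6.1, the Fréchet function $\hat F$ of the trees $\hat T^i$ therefore satisfies
$$\hat F(P)=\hat F(0)+n\|P\|^2+F'(X;P)$$
for every normal $P$. Its minimizer $Y$ is normal, because by Thm. 4.1 it uses only splits of the $\hat T^i$.

Let $\lambda\le0$ be the minimum in the statement. By homogeneity of $F'(X;\cdot)$, the norm $\|Y\|$ minimizes $nt^2+\lambda t$ over $t\ge0$. Hence $\lambda=-2n\|Y\|$.

The same argument applies on $\mathcal O(E\setminus E_X)$, with $Y$ the minimizer of $\hat F$ there. The trees $\hat T^i$ are found by reachability in the networks of Lem. 6.2. Apply Thm. 4.4 or Thm. 4.3 with accuracy $\varepsilon/(2n)$. ∎

## 7. Concluding remarks and research directions

Finding a clique of the split compatibility graph whose orthant contains the mean is a minimum cut problem. This answers the question in [18] about how that task compares with maximum clique. The proof of Thm. 4.1 uses only the crossing graph and Thm. 2.1, so it also applies to the nonpositively curved orthant spaces of [15, Sec. 6.3].

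The orthant is computed exactly, but the lengths are approximate, and we do not decide which splits of $E^*$ have length exactly zero. An exact test faces an arithmetic obstacle even on a one-dimensional orthant. Let one data tree consist of $e=\{1,2\}$ with length $t$. Let the others use the splits $\{2,3\},\{2,3,4\},\dots$, with squared lengths summing to given integers $a_i$. Then the origin is optimal on $\mathcal O(\{e\})$ exactly when $\sum_i\sqrt{a_i}\ge t$. This is the sum-of-square-roots problem, which is not known to be solvable in polynomial time.

The global running time is almost linear in $nr$ when either parameter is subpolynomial in the other. In general, the extra factor $\min\{n,r\}$ comes entirely from the size of the network in Algorithm 1. Whether it can be removed is open.

## References

1. D. Adil, R. Kyng, R. Peng and S. Sachdeva, Iterative refinement for $\ell_p$-norm regression, SODA 2019.
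2. M. Anaya et al., Properties for the Fréchet mean in Billera–Holmes–Vogtmann treespace, arXiv:1907.05937.
3. M. Bačák, Computing medians and means in Hadamard spaces, SIAM J. Optim. 24 (2014).
4. D. Barden and H. Le, The logarithm map, its limits and Fréchet means in orthant spaces, arXiv:1703.07081.
5. L. Billera, S. Holmes and K. Vogtmann, Geometry of the space of phylogenetic trees, Adv. Appl. Math. 27 (2001).
6. J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford, A deterministic almost-linear time algorithm for minimum-cost flow, FOCS 2023, arXiv:2309.16629.
7. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, FOCS 2022.
8. V. Chvátal, A greedy heuristic for the set-covering problem, Math. Oper. Res. 4 (1979).
9. M. B. Cohen, A. Mądry, D. Tsipras and A. Vladu, Matrix scaling and balancing via box constrained Newton's method and interior point methods, FOCS 2017.
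10. T. Feder and R. Motwani, Clique partitions, graph compression and speeding-up algorithms, J. Comput. System Sci. 51 (1995).
11. A. Goodwin, A. S. Lewis, G. López-Acedo and A. Nicolae, Convex optimization on CAT(0) cubical complexes, arXiv:2405.01968.
12. A. Goodwin, A. S. Lewis, G. López-Acedo and A. Nicolae, Recognizing weighted means in geodesic spaces, arXiv:2406.03913.
13. L. Lammers, T. M. W. Nye and S. F. Huckemann, Statistics for phylogenetic trees in the presence of stickiness, arXiv:2407.03977.
14. J. Li, Deterministic padded decompositions and negative-weight shortest paths, arXiv:2511.07859.
15. E. Miller, M. Owen and J. S. Provan, Polyhedral computational geometry for averaging metric phylogenetic trees, Adv. Appl. Math. 68 (2015).
16. G. L. Nemhauser and L. E. Trotter, Vertex packings: structural properties and algorithms, Math. Programming 8 (1975).
17. M. Owen and J. S. Provan, A fast algorithm for computing geodesic distances in tree space, IEEE/ACM Trans. Comput. Biol. Bioinform. 8 (2011).
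18. S. Skwerer, S. Provan and J. S. Marron, Relative optimality conditions and algorithms for treespace Fréchet means, arXiv:1411.2923.
19. D. D. Sleator and R. E. Tarjan, A data structure for dynamic trees, J. Comput. System Sci. 26 (1983).
20. K.-T. Sturm, Probability measures on metric spaces of nonpositive curvature, Contemp. Math. 338 (2003).
21. D. M. Topkis, Minimizing a submodular function on a lattice, Oper. Res. 26 (1978).
22. C.-Q. Zhang, Finding critical independent sets and critical vertex subsets are polynomial problems, SIAM J. Discrete Math. 3 (1990).
23. Two-sparse finite-sum optimization, arXiv:2612.06765.
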